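# Multi-Head Orthogonal Self-Attention Loses Half of Its Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Self-Attention (OSA) was proposed by Zhang and Martens (2026) for Transformers without skip connections, on the grounds that orthogonal attention matrices do not cause rank collapse. This is known for one head. We show that it fails for every larger number of heads, and that the failure follows an exact law. Consider a randomly initialised OSA-only network of even width $d$, with orthogonal value and output projections and a small fixed attention strength. We prove that the top $d/2$ eigenvalues of the token kernel survive to infinite depth, while all the others decay exponentially at explicit rates. As the attention strength tends to zero, the surviving eigenvalues forget the input and converge to a Wishart law. The transition at one half also holds in wide networks, at an attention strength and a depth that do not depend on the width. For long sequences, it makes about half of the singular values of the network Jacobian vanish. Finally, we identify a commutator that drives the loss of rank, and give a multi-head design that avoids it at every depth and for all query-key weights.

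## 1 Introduction

Without skip connections, softmax attention drives token representations to rank one (Dong et al., 2021), and this damages the gradients of the network (Noci et al., 2022). Several works therefore modify attention or its initialisation so that skipless Transformers can be trained (He et al., 2023; Ji et al., 2025). Zhang and Martens (2026) take the direct route of making every attention matrix orthogonal. They prove that a stack of single-head OSA layers preserves the spectrum of the token kernel exactly.

However, the architecture they propose has several heads. Their rank theorem assumes $h=1$, whereas their query-key initialisation requires $h\ge2$ and their experiments use $h=4$. Different heads rotate different feature channels by different matrices, so the single-head argument does not apply. This leaves the motivating question open: does orthogonal attention prevent rank collapse?

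We answer this question for the small attention strengths that their initialisation prescribes. Multi-head OSA neither keeps its rank nor collapses to rank one. It keeps exactly $d/2$ directions, whatever the number of heads $h\geq2$ and however long the sequence. We determine the rates at which the other directions vanish, the limiting law of the survivors, and the effect on the network Jacobian. We then show that a triangular dependence between the heads removes the collapse.

Intermediate ranks have appeared before in other forms. Daneshmand et al. (2020) prove a lower bound of order $\sqrt d$ on the rank under batch normalisation, and Wu et al. (2024) construct equilibria of every rank for softmax attention with LayerNorm. Deep random softmax Transformers have also been studied through diffusion limits (Noci et al., 2023; Fedorov et al., 2026; Koubbi et al., 2026). These results do not cover OSA, and we know of no earlier attention model in which a random initialisation is shown to select an exact intermediate rank.

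Our main tool is a family of potentials that track individual eigenvalues and whose drift can be computed. It adapts the use of random frames by Newman (1986), who found equally spaced Lyapunov exponents for independent isotropic products near the identity. In our case each factor depends on the current state, and we control this feedback with estimates from randomised low-rank approximation (Halko et al., 2011).

## 2 Multi-Head Orthogonal Self-Attention

Let $X_0\in\mathbb R^{N\times d}$ hold $N$ tokens of dimension $d$, and let $n=\operatorname{rank}X_0\ge1$. With $h\ge2$ heads of size $d_v=d/h$, a layer maps $X$ to

$$
\sum_{i=1}^h A_i(X)\,X\,W_i^VW_i^O,\qquad A_i(X)=\exp\Big(\frac{\alpha}{\sqrt{d_v}}XW_iX^\top\Big),
$$

where $W_i=W_i^Q(W_i^K)^\top-W_i^K(W_i^Q)^\top$ is skew-symmetric. As in the rank analyses of Dong et al. (2021) and Zhang and Martens (2026, Theorem 2.2), we study a stack of attention layers without MLP blocks, and we take the matrix exponential to be exact.

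We write $X_l$ for the output of layer $l$. The kernel is $\Sigma_l=X_lX_l^\top$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and $G_l=X_l^\top X_l$.

### 2.1 Initialisation

All layers are independent. In each layer, the matrices $[W_i^Q,W_i^K]\in\mathbb R^{d\times2d_v}$ are independent and uniform among matrices with orthonormal columns. Independently of these,

$$
U=[W_1^V,\dots,W_h^V]\quad\text{and}\quad V=[(W_1^O)^\top,\dots,(W_h^O)^\top]^\top
$$

are independent Haar orthogonal matrices.

Each head then has exactly the law prescribed by Zhang and Martens (2026, Section 4). We couple the heads so that $\sum_iW_i^VW_i^O=UV$ is orthogonal, which makes the network an isometry at $\alpha=0$. If the value and output weights were instead independent across heads, this sum would not be orthogonal, and rank would be lost already at $\alpha=0$ for the classical reason (Newman, 1986). With our coupling, any loss of rank is caused by attention itself.

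### 2.2 Reduction to Feature Space

Let $P_i=W_i^V(W_i^V)^\top$. These are mutually orthogonal projections that sum to $I$. Each $A_i$ preserves the norm of $XP_i$, so $\|X_l\|_F$ does not depend on $l$.

Multiplying $X_0$ by $t$ and $\alpha$ by $t^{-2}$ multiplies every $X_l$ by $t$. We therefore normalise so that $\|X_0\|_F^2=d$, and write $\varepsilon$ for the resulting value of $\alpha/\sqrt{d_v}$. In the original units,

$$
\varepsilon=\frac{\alpha\|X_0\|_F^2}{d\sqrt{d_v}}.
$$

Comparing power series gives $\exp(\varepsilon XWX^\top)X=X\exp(\varepsilon WG)$. Hence a layer can be written as

$$
X\mapsto XMUV,\qquad M=\sum_{i=1}^h e^{\varepsilon W_iG}P_i. \tag{1}
$$

The number of heads enters our rates through the constant

$$
\beta=\frac{2(h-1)}{h^2}\cdot\frac{d^3}{(d-1)^2(d+2)},
$$

which lies in $[1/h,1]$ for $d\ge3$.

## 3 Kernel Analysis

Throughout this section, $d\ge4$ is even and $r=\min(n,d/2)$.

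### 3.1 The Half-Rank Law

Our main result fixes the attention strength and lets the depth tend to infinity. The proof is in Appendix B.1.

**Theorem 3.1.** *Suppose that $\zeta=hd^4\varepsilon^2$ lies in $(0,10^{-5}]$.*

1. *The top $r$ eigenvalues survive. There are $p,C>0$, depending only on $d$ and $h$, such that*
$$
\mathbb E\big[\lambda_r(\Sigma_l)^{-p}\big]\le C\,\lambda_r(\Sigma_0)^{-p}\qquad\text{for all }l.
$$
2. *All other eigenvalues vanish exponentially. For $d/2<k\le n$, almost surely, every limit point of $l^{-1}\log\lambda_k(\Sigma_l)$ lies within a factor $1\pm4\cdot10^4\zeta$ of $-\chi_k$, where*
$$
\chi_k=\frac{4(d+1)}{d^2+8}\,(2k-d-1)\,\beta\varepsilon^2 .
$$

The algebraic rank equals $n$ at every finite depth, and it is the numerical rank that falls to $r$. An input of rank at most $d/2$ loses no direction. An input of larger rank loses exactly the excess, however small $\alpha>0$ is.

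The mechanism is as follows. We construct potentials $\psi_k=\log\lambda_k+O_d(1)$ whose mean change over one layer is, to leading order,

$$
\beta\varepsilon^2\Big(\frac{d+1-2k}{d}\cdot\frac{\operatorname{tr}\Sigma^2}{d}-\rho_k\Big).
$$

The feedback term $\rho_k$ is non-negative, and it tends to zero with $\lambda_k$. A small eigenvalue is therefore pushed back up when $k\le d/2$, while for $k>d/2$ the drift is negative everywhere.

### 3.2 The Surviving Spectrum

With one head, the spectrum of the input is kept forever. With several heads, it is replaced by a universal law. The proof is in Appendix B.2.

**Theorem 3.2.** *Fix $d$, $h$ and $X_0$, and let $Z\in\mathbb R^{r\times(d-r)}$ have independent standard Gaussian entries. As $\varepsilon\to0$ and $l\varepsilon^2\to\infty$, the eigenvalues of $\Sigma_l$ converge in distribution to those of*

$$
d\,ZZ^\top/\|Z\|_F^2,
$$

*followed by zeros.*

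In particular, every input of rank at least $d/2$ ends with the spectrum of a normalised square Gaussian matrix of size $d/2$.

### 3.3 Wide Networks

Theorem 3.1 asks for $\varepsilon$ to be polynomially small in $d$, because it resolves individual eigenvalues. If we locate the transition only up to a small fraction of the width, this dependence disappears. Let

$$
\mathcal E_x(\Sigma)=\frac1d\sum_{k>x}\lambda_k(\Sigma)
$$

be the share of the energy that lies outside the top $x$ directions. The following result is proved in Appendix B.3.

**Theorem 3.3.** *Fix $h\ge2$, $\kappa\ge1$ and $\eta\in(0,1/4)$. For every sufficiently large $T$, there are $\varepsilon_0,c,d_0>0$, depending only on $h,\kappa,\eta,T$, with the following property. Suppose that $d\ge d_0$, that $0<\varepsilon\le\varepsilon_0$, and that all eigenvalues of $G_0$ lie in $[1/\kappa,\kappa]$. Let $L=\lfloor T/(\beta\varepsilon^2)\rfloor$. Then, with probability at least $1-e^{-cd}$,*

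$$
\mathcal E_{(1/2+\eta)d}(\Sigma_l)\le e^{4-\eta\beta\varepsilon^2l}\quad\text{for all }l\le L,
\qquad
\frac1L\sum_{l<L}\mathcal E_{(1/2-\eta)d}(\Sigma_l)\ge\frac{\eta^3}{54}.
$$

Thus the collapse occurs on the depth scale $h/\varepsilon^2$. Increasing the width or the sequence length does not postpone it.

## 4 Jacobian Analysis

Zhang and Martens (2026, Theorem 4.4) show that one head has a well-conditioned Jacobian for small $\alpha$. The next result shows that this does not extend to a deep multi-head network. Let $J_l\in\mathbb R^{Nd\times Nd}$ be the Jacobian of $X_0\mapsto X_l$ at fixed weights. The proof is in Appendix B.4.

**Theorem 4.1.** *Let $N\ge2$, $k\le n$ and $j=n-k+1$. For any query-key weights and any orthogonal $U,V$, we have $\|J_l\|_2\ge1$, and at least $j(N-n)+\binom j2$ singular values of $J_l$ are at most*

$$
\sqrt{\lambda_k(\Sigma_l)/\lambda_n(\Sigma_0)}.
$$

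*Consequently, in the setting of Theorem 3.1 with $n=d$, almost surely at least $\frac d2(N-d)+\binom{d/2}{2}$ singular values decay exponentially in $l$, and the ratio of the largest to the smallest grows at least exponentially.*

For $N\gg d$, gradients therefore vanish in about half of all directions.

## 5 Preventing the Collapse

In this section, the input has full rank $n=d$.

### 5.1 Other Initialisations

One might try to avoid the collapse by changing the law of the weights, for example by tying keys to values. The following result shows what any such scheme must satisfy. The proof is in Appendix B.5.

**Theorem 5.1.** *Let the layers be independent and identically distributed. Within a layer, let $(W_1,\dots,W_h,U)$ have any joint law with $W_i$ skew-symmetric, $\|W_i\|_2\le1$ and $U$ orthogonal, and let $V$ be an independent Haar matrix. Suppose that*

$$
\delta=\mathbb E\Big\|\sum_{i=1}^h(W_iP_i-P_iW_i)\Big\|_F^2>0 .
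$$

*Then, for all sufficiently small $\varepsilon>0$, almost surely*

$$
\limsup_{l\to\infty}\,l^{-1}\log\lambda_d(\Sigma_l)\le-\frac{\delta\varepsilon^2}{5d}.
$$

The commutator vanishes when $W_i$ is the sum of a part shared by all heads and a part that ignores the value channels of head $i$. This suggests the following design.

### 5.2 Triangular Heads

Let $P_{<i}=P_1+\dots+P_{i-1}$. We replace $W_i^Q$ and $W_i^K$ by $P_{<i}W_i^Q$ and $P_{<i}W_i^K$, so that each head forms its queries and keys from the value channels of earlier heads. We also add one unrestricted attention matrix $A_0$, shared by all heads. A *triangular layer* is the map

$$
X\mapsto A_0(X)\sum_{i=1}^hA_i(X)\,XW_i^VW_i^O .
$$

It includes single-head OSA with orthogonal projections as a special case, and its cost remains linear in $N$. The triangular dependence is borrowed from coupling layers (Dinh et al., 2014). The proof of the next result is in Appendix B.6.

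**Theorem 5.2.** *Consider any stack of triangular layers with orthogonal $U,V$, arbitrary query-key weights and arbitrary attention strengths. Then $\operatorname{tr}G_l$ and $\det G_l$ do not depend on $l$. Let $\phi=-\log\det G_0$, and let $t_-\le1\le t_+$ solve $t-1-\log t=\phi$. At every depth:*

1. *All eigenvalues of $G_l$ lie in $[t_-,t_+]$.*
2. *For $t<1/e$, at most $\phi/(\log(1/t)-1)$ of these eigenvalues lie below $t$.*
3. *All but at most $d(d+1)$ of the $Nd$ singular values of $J_l$ lie in $\big[\sqrt{t_-/t_+},\sqrt{t_+/t_-}\,\big]$.*

The conserved quantity $\phi/d$ is the isometry gap of Joudaki et al. (2023). If $\lambda_d(\Sigma_0)\ge1/\kappa$, then $\phi\le d\log\kappa$, so part 2 bounds the fraction of small eigenvalues independently of the width. The theorem is deterministic, and it continues to hold during training as long as $U$ and $V$ are kept orthogonal.

## 6 Conclusion

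Orthogonality of each attention matrix is not enough to preserve rank. At small attention strength, randomly initialised multi-head OSA keeps half of the feature directions and loses the rest exponentially fast. A triangular dependence between the heads prevents this. Our results concern attention-only networks, and the threshold $\varepsilon_0$ in Theorem 3.3 depends on the horizon $T$. Large attention strengths, nonlinear MLP blocks and the empirical performance of triangular heads are not addressed here.

## A The Drift of the Kernel Spectrum

Fix $d\ge4$ and a matrix $X$ of rank $n$ with $\|X\|_F^2=d$. Let $\Sigma'$ be the kernel after one layer, and set $m=\operatorname{tr}\Sigma^2/d\in[1,d]$.

Orthogonal invariance gives

$$
\mathbb E\,(W_i)_{ab}(W_i)_{ce}=s(\delta_{ac}\delta_{be}-\delta_{ae}\delta_{bc}),\qquad
\mathbb E\,(P_i)_{ab}(P_i)_{ce}=u\,\delta_{ab}\delta_{ce}+v(\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}).
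$$

The relations $\|W_i\|_F^2=2d_v$, $\operatorname{tr}P_i=d_v$ and $P_i^2=P_i$ determine the constants:

$$
s=\frac{2}{h(d-1)},\qquad v=\frac{d(h-1)}{h^2(d-1)(d+2)},\qquad u=\frac1{h^2}-\frac{2v}{d}\ge0 .
$$

In particular, $hu+(d+1)hv=1$ and $\beta=d^2hsv$. For any fixed matrix $B$,

$$
\begin{aligned}
\mathbb E\,W_iBW_i&=s\big(B^\top-(\operatorname{tr}B)I\big),\\
\mathbb E(\operatorname{tr}W_iB)^2&=s\big(\|B\|_F^2-\operatorname{tr}(B^2)\big),\\
\mathbb E\,P_iBP_i&=uB+v\big(B^\top+(\operatorname{tr}B)I\big).
\end{aligned}\tag{2}
$$

This appendix uses only the following facts about the $W_i$. They are independent of each other and of $(P_1,\dots,P_h)$, they have norm at most one, their first and third moments vanish, and their second moments are as above.

### A.1 The Generator

For symmetric $H$, let

$$
\mathsf a(H)=\operatorname{tr}(\Sigma^2)\,\Sigma H\Sigma-\operatorname{tr}(H\Sigma^2)\,\Sigma^2 .
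$$

Writing $\operatorname{Tr}$ for the trace of an operator on symmetric matrices, define

$$
\mathcal Af=\frac{d+1}{d}\,Df[m\Sigma-\Sigma^2]+\frac{2}{d^2}\operatorname{Tr}(\mathsf a\,D^2f).
$$

**Lemma A.1.** *For $f$ smooth near $\Sigma$, the coefficient of $\varepsilon^2$ in $\mathbb Ef(\Sigma')$ is $\mathcal Lf$, where*

$$
\mathcal L=hu\,\mathcal L_1+\beta\mathcal A .
$$

*Here $\mathcal L_1$ is the corresponding operator for the single-head update $\Sigma\mapsto A_1\Sigma A_1^\top$.*

*Proof.* Let $S_i=XW_iX^\top$ and $B_i=XP_iX^\top$. Then

$$
\Sigma'=\sum_ie^{\varepsilon S_i}B_ie^{-\varepsilon S_i}
=\Sigma+\varepsilon\sum_i[S_i,B_i]+\frac{\varepsilon^2}{2}\sum_i[S_i,[S_i,B_i]]+O(\varepsilon^3).
$$

The first-order term is centred. By (2), $\mathbb ES_i^2=s(\Sigma^2-d\Sigma)$ and $\mathbb ES_i\Sigma S_i=s(\Sigma^3-dm\Sigma)$. The mean of the second-order coefficient is therefore

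$$
\tfrac12\mathbb E[S_1,[S_1,\Sigma]]=sd\,(m\Sigma-\Sigma^2),
$$

which is the same as for one head. Splitting it according to $1=hu+(d+1)hv$ gives the first-derivative terms of $\mathcal L$.

For the covariance, let $H$ be symmetric and $\hat H=X^\top HX$. Then $\operatorname{tr}(H[S_i,B_i])=2\operatorname{tr}(W_iGP_i\hat H)$, and these variables are uncorrelated over $i$. By (2), their sum has variance

$$
hu\cdot4s\Big(\|G\hat H\|_F^2-\operatorname{tr}\big((G\hat H)^2\big)\Big)
+4hsv\Big(\operatorname{tr}(G^2)\operatorname{tr}(\hat H^2)-(\operatorname{tr}G\hat H)^2\Big).
$$

The first summand is $hu$ times the single-head variance. The second equals $4\beta d^{-2}\langle H,\mathsf a(H)\rangle$. Taylor's formula completes the proof. ∎

### A.2 The Potentials

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$, independent of the network, and let $\Gamma_k=[g_1,\dots,g_k]$. For $k\le n$, apply Gram–Schmidt to $X^\top g_1,\dots,X^\top g_k$ to obtain $Y_k=[y_1,\dots,y_k]$. Let $\Pi_k=Y_kY_k^\top$, with $\Pi_0=0$. Define

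$$
\psi_k=\mathbb E_\Gamma\log\frac{\det(\Gamma_k^\top\Sigma\Gamma_k)}{d\,\det(\Gamma_{k-1}^\top\Sigma\Gamma_{k-1})}
=\mathbb E_\Gamma\log\frac{\|(I-\Pi_{k-1})X^\top g_k\|^2}{d},
\qquad
q_k=\frac{\mathbb E_\Gamma\|X(I-\Pi_k)\|_F^2}{d}.
$$

Both depend only on the spectrum of $\Sigma$. Part 4 below is the bound behind Theorem 10.5 of Halko et al. (2011), and we include the argument.

**Lemma A.2.** *For $1\le k\le n$:*

1. *$|\psi_k-\log\lambda_k|\le C_d$, for a constant depending only on $d$.*
2. *$\log\mathcal E_{k-1}-2\le\psi_k\le0$.*
3. *$q_{k-1}\le\omega_d(\lambda_k)$, for a function with $\omega_d(t)\to0$ as $t\to0$.*
4. *$q_k\le\frac{k-1}{k-j-1}\,\mathcal E_j$ whenever $0\le j\le k-2$.*

*Proof.* After rotating the tokens and dropping zero rows, we may assume that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

For part 1, the Cauchy–Binet formula places $\det(\Gamma_k^\top\Sigma\Gamma_k)/(\lambda_1\cdots\lambda_k)$ between the square of the top $k\times k$ minor of $\Gamma_k$ and $\det(\Gamma_k^\top\Gamma_k)$. Both bounds have integrable logarithms.

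For part 2, condition on $\Pi_{k-1}$. The argument of the logarithm is a weighted sum of independent $\chi^2_1$ variables. Its total weight is $\|X(I-\Pi_{k-1})\|_F^2/d$, which lies in $[\mathcal E_{k-1},1]$ by the Eckart–Young theorem. Both bounds follow from concavity of the logarithm, since $\mathbb E\log\chi_1^2>-2$.

For parts 3 and 4, take any $j\le k$. Split $X$ and $\Gamma_k$ into their top $j$ rows $X',\Gamma'$ and their remaining rows $X'',\Gamma''$. Since $\Gamma_k^\top X(I-\Pi_k)=0$, we have

$$
X'(I-\Pi_k)=-(\Gamma'^\top)^{+}\Gamma''^\top X''(I-\Pi_k).
$$

Therefore

$$
\|X(I-\Pi_k)\|_F^2\le\|X''\|_F^2+\|(\Gamma'^\top)^{+}\Gamma''^\top X''\|_F^2,\qquad\|X''\|_F^2=d\,\mathcal E_j .
$$

Part 4 follows from the inverse Wishart mean $\mathbb E\|(\Gamma')^{+}\|_F^2=j/(k-j-1)$. For part 3, use the same inequality with both indices equal to $k-1$. It gives

$$
q_{k-1}\le\mathbb E\min\big\{1,\ (1+\|\Gamma''\Gamma'^{-1}\|_2^2)\lambda_k\big\},
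$$

and dominated convergence applies. ∎

### A.3 The One-Layer Estimate

**Lemma A.3.** *Let $w=\min(\sqrt h\,\lambda_1,\sqrt{dm})$, and suppose that $\varepsilon w\le1/20$. Then $\Sigma'$ has rank $n$. For $k\le n$, the increment $\Delta\psi_k=\psi_k(\Sigma')-\psi_k(\Sigma)$ satisfies $|\Delta\psi_k|\le10\varepsilon w$ and*

$$
\Big|\mathbb E\,\Delta\psi_k-\beta\varepsilon^2\Big(\frac{d+1-2k}{d}\,m-\rho_k\Big)\Big|\le2\cdot10^4(\varepsilon w)^4. \tag{3}
$$

*Here the $\rho_k$ are functions of $\Sigma$ such that*

$$
0\le\rho_k\le2d\,(q_{k-1}-q_k),\qquad\sum_{k=1}^n\rho_k=d+1-\frac{2m}{d}. \tag{4}
$$

*Proof.* We first control the remainder. By (1) and Cramer's rule,

$$
\Delta\psi_k=\mathbb E_\Gamma\,\varphi(M),\qquad\varphi(M)=-\log\big[(Y_k^\top MM^\top Y_k)^{-1}\big]_{kk}.
$$

For complex $M$ with $\|M-I\|_2\le1/8$, the inverse matrix is within $1/2$ of the identity. Hence $\varphi$ is holomorphic on this ball, with $|\varphi|\le1$ and $\varphi(I)=0$.

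Let $M(z)=\sum_ie^{zW_iG}P_i$. We can write $M(z)-I=z\sum_iR_iGP_i$ with $\|R_i\|_2\le e^{|z|\lambda_1}$. The projections are mutually orthogonal, so this sum has spectral norm at most $\sqrt h\,\lambda_1\max_i\|R_i\|_2$ and Frobenius norm at most $\|G\|_F\max_i\|R_i\|_2$. Since $\lambda_1\le w$,

$$
\|M(z)-I\|_2\le|z|w\,e^{|z|w}<1/8\qquad\text{for }|z|\le1/(10w).
$$

In particular, $M$ is invertible. The Schwarz lemma gives $|\varphi(M(\varepsilon))|\le10\varepsilon w$. By Cauchy's estimates, the $j$-th Taylor coefficient of $\varphi(M(z))$ is at most $(10w)^j$ in absolute value. The first and third coefficients have mean zero, being homogeneous of degree one and three in $(W_1,\dots,W_h)$. The terms of order at least four sum to at most $2\cdot10^4(\varepsilon w)^4$.

We now compute the second coefficient from Lemma A.1. The part involving $\mathcal L_1$ vanishes after averaging over $\Gamma$, because a single-head update leaves $\psi_k$ unchanged. For $f_k=\log\det(\Gamma_k^\top\Sigma\Gamma_k)$ and symmetric $B$,

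$$
Df_k[XBX^\top]=\operatorname{tr}(\Pi_kB),\qquad D^2f_k[XBX^\top,XBX^\top]=-\|\Pi_kB\Pi_k\|_F^2 .
$$

The operator $H\mapsto\Sigma H\Sigma$ is the sum of the tensor squares of $XBX^\top$, as $B$ runs over an orthonormal basis of the symmetric $d\times d$ matrices. Also $\Sigma^2=XGX^\top$. It follows that

$$
\operatorname{Tr}(\mathsf a\,D^2f_k)=-dm\,\frac{k(k+1)}2+\|\Pi_kG\Pi_k\|_F^2,
$$

and hence

$$
\mathcal Af_k=\frac{k(d-k)}{d}\,m-\frac{d+1}{d}\operatorname{tr}(\Pi_kG)+\frac2{d^2}\|\Pi_kG\Pi_k\|_F^2. \tag{5}
$$

Subtracting the same formula for $k-1$ gives (3), with

$$
\rho_k=\mathbb E_\Gamma\Big[\frac{d+1}{d}\,y_k^\top Gy_k-\frac{2}{d^2}\Big(2\|\Pi_{k-1}Gy_k\|^2+(y_k^\top Gy_k)^2\Big)\Big].
$$

The inner bracket lies between $0$ and $2\|Gy_k\|^2\le2d\,y_k^\top Gy_k$. The integrand therefore lies between $\frac{d-3}{d}y_k^\top Gy_k$ and $\frac{d+1}{d}y_k^\top Gy_k$. Since $\mathbb E_\Gamma\,y_k^\top Gy_k=d(q_{k-1}-q_k)$, this proves the inequalities in (4). The sum in (4) telescopes, because $\Pi_nG=G$. ∎

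## B Proofs

### B.1 Proof of Theorem 3.1

We have $w\le d$, $w^4\le d^3m$ and $\beta\ge1/h$. Lemma A.3 therefore applies at every layer. It gives $|\Delta\psi_k|\le10\varepsilon d$ and

$$
\mathbb E[\Delta\psi_k\mid X]=\frac{\beta\varepsilon^2}{d}\big((d+1-2k+\xi_k)m-d\rho_k\big),\qquad|\xi_k|\le\xi:=2\cdot10^4\zeta\le\tfrac15. \tag{6}
$$

Let $p=\beta/(800d^3)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E[e^{\pm p\Delta\psi_k}\mid X]\le1\pm p\,\mathbb E[\Delta\psi_k\mid X]+\frac{p\beta\varepsilon^2}{8d}. \tag{7}
$$

**Survival.** We have $d+1-2r\ge1$. By (4) and parts 1 and 3 of Lemma A.2, there is $R=R(d)$ such that $\rho_r\le1/(4d)$ whenever $\psi_r\le-R$. On this set, the drift (6) of $\psi_r$ is at least $\beta\varepsilon^2/(4d)$. Elsewhere it is at least $-(d+1)\beta\varepsilon^2$, and $e^{-p\psi_r}\le e^{pR}$. With $c=p\beta/(8d)$, (7) gives

$$
\mathbb E\big[e^{-p\psi_r(\Sigma_{l+1})}\mid X_l\big]\le(1-c\varepsilon^2)\,e^{-p\psi_r(\Sigma_l)}+C\varepsilon^2,
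$$

where $C$ depends only on $d$ and $h$. Iterating bounds $\mathbb Ee^{-p\psi_r(\Sigma_l)}$ by $e^{-p\psi_r(\Sigma_0)}+C/c$. Part 1 of the theorem now follows from part 1 of Lemma A.2 and $\lambda_r\le d$. By the Borel–Cantelli lemma, we also obtain $\psi_k(\Sigma_l)=o(l)$ almost surely for all $k\le r$.

**Decay.** For $d/2<k\le n$, the drift (6) is at most $-\beta\varepsilon^2/(2d)$ everywhere. Hence (7) gives

$$
\mathbb E\,\lambda_k(\Sigma_l)^p\le C'e^{-c\varepsilon^2l}, \tag{8}
$$

with $C'$ independent of $\varepsilon$. Thus $\lambda_k\to0$ almost surely, and so $\rho_k\to0$.

**Rates.** Suppose that $n>d/2$, and write $m_j$ for the value of $m$ at layer $j$. The increments of $\psi_k$ are bounded, so the martingale strong law shows that $\psi_k(\Sigma_l)$ equals the sum of its conditional drifts up to $o(l)$.

Sum (6) over $k\le d/2$. We use $\sum_{k\le d/2}(d+1-2k)=d^2/4$, the identity in (4), and the fact that $\rho_k\to0$ for $k>d/2$. Since these potentials are $o(l)$, we obtain

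$$
\frac1l\sum_{j<l}\Big(\frac{d^2}{4}+2+\sum_{k\le d/2}\xi_k(\Sigma_j)\Big)m_j\longrightarrow d(d+1).
$$

Every limit point of $l^{-1}\sum_{j<l}m_j$ therefore equals $4d(d+1)/(d^2+8)$ divided by a number in $[1-\xi/2,1+\xi/2]$.

Now apply (6) with $k>d/2$, where $|d+1-2k|\ge1$. Every limit point of $-\psi_k(\Sigma_l)/(l\chi_k)$ lies in

$$
\Big[\frac{1-\xi}{1+\xi/2},\ \frac{1+\xi}{1-\xi/2}\Big]\subset[1-2\xi,\,1+2\xi].
$$

Since $\psi_k-\log\lambda_k$ is bounded, this proves part 2. ∎

### B.2 Proof of Theorem 3.2

**Diffusion limit.** By orthogonal invariance of the weights, removing the factor $UV$ from (1) does not change the law of the kernels. The chain $X\mapsto XM$ lives on a compact sphere. Its increment is

$$
\varepsilon\sum_iXW_iGP_i+\frac{\varepsilon^2}{2}\sum_iX(W_iG)^2P_i+O(\varepsilon^3).
$$

The first term is centred and linear in the random tensor $\sum_iW_i\otimes P_i$. The limiting drift and covariance are therefore those of a stochastic differential equation with polynomial coefficients that conserves $\|X\|_F$. Such an equation is well posed, and we write $T_t$ for its Feller semigroup.

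The diffusion approximation theorem (Ethier and Kurtz, 1986, Corollary 7.4.2) shows that the chain at step $\lfloor t/\varepsilon^2\rfloor$ converges to this diffusion at time $t$, along any convergent sequence of starting points. By compactness, expectations of continuous functions converge uniformly in the starting point. The kernel of the diffusion has generator $\mathcal L$.

**The diffusion at rank $r$.** Start from a matrix of rank $r$. After rotating the tokens, we may take $N=r$. The kernel then starts in the convex set $\mathcal P$ of positive definite $r\times r$ matrices with trace $d$. This set is a single point if $r=1$, so assume that $r\ge2$.

By (5), $\log\det\Sigma$ has bounded drift. Its quadratic variation grows at the bounded rate $4\beta d^{-2}(rdm-d^2)$. Hence the diffusion never leaves $\mathcal P$. Moreover,

$$
\langle H,\mathsf a(H)\rangle=\|\Sigma\|_F^2\,\|\Sigma^{1/2}H\Sigma^{1/2}\|_F^2-\langle\Sigma,\Sigma^{1/2}H\Sigma^{1/2}\rangle^2
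$$

is positive unless $H$ is a multiple of $I$. Since $u\ge0$, the operator $\mathcal L$ is elliptic on $\mathcal P$.

**The invariant law.** Let $\pi$ be the law of $dZZ^\top/\|Z\|_F^2$. Its density on $\mathcal P$ is proportional to $\varpi=(\det\Sigma)^{(d-2r-1)/2}$.

On symmetric $r\times r$ matrices, the map $E\mapsto BE+EB^\top$ has trace $(r+1)\operatorname{tr}B$. Let $\Xi=\operatorname{tr}(\Sigma^2)\Sigma-\operatorname{tr}(\Sigma)\Sigma^2$. Differentiating $\mathsf a(H)$ in $\Sigma$, for constant $H$, gives

$$
\operatorname{div}\mathsf a(H)=(r+1)\operatorname{tr}(H\Xi),\qquad D\log\det[\mathsf a(H)]=\operatorname{tr}(H\Xi).
$$

In the first formula, the two terms $\pm2\operatorname{tr}(H\Sigma^3)$ from the scalar factors cancel. Since $r+1+(d-2r-1)/2=(d+1)/2$, we obtain

$$
\mathcal Af=\frac{2}{d^2}\,\varpi^{-1}\operatorname{div}\big(\varpi\,\mathsf a(\nabla f)\big)\quad\text{on }\mathcal P.
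$$

The field $\mathsf a(\nabla f)$ has trace zero at every point, so it is tangent to all hyperplanes of constant trace. Integration by parts gives $\int\mathcal Af\,d\pi=0$ for $f\in C_c^\infty(\mathcal P)$.

Both $\pi$ and $\mathcal L_1$ are invariant under orthogonal conjugation. In $\int\mathcal L_1f\,d\pi$, we may therefore replace $f$ by its average over conjugations, which $\mathcal L_1$ annihilates. Thus $\int\mathcal Lf\,d\pi=0$ for all such $f$. As the diffusion is well posed and stays in $\mathcal P$, this identity implies that $\pi$ is invariant (Echeverría's theorem; Ethier and Kurtz, 1986, Theorem 4.9.17).

A smooth elliptic diffusion on a connected domain has positive continuous transition densities. By Doob's theorem (Da Prato and Zabczyk, 1996, Theorem 4.2.1), its law converges to $\pi$ from every starting point. So $T_tf\to\pi(f)$ for every continuous function $f$ of the spectrum. The convergence is uniform on compact subsets of $\mathcal P$, because continuity of the time-one densities makes $\{T_tf\}_{t\ge1}$ equicontinuous.

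**The joint limit.** Take $\varepsilon_j\to0$ and $l_j\varepsilon_j^2\to\infty$, and fix $t$. Along a subsequence, the law of the chain at step $l_j-\lfloor t/\varepsilon_j^2\rfloor$ converges to a measure $\mu$. Along this subsequence,

$$
\mathbb Ef(\Sigma_{l_j})\to\int T_tf\,d\mu .
$$

The measure $\mu$ is carried by matrices of rank at most $r$. This is automatic if $n\le d/2$, and otherwise follows from (8). Part 1 of Theorem 3.1 gives $\mu(\lambda_r<b)\le C''b^p$ for all $b>0$, with $C''$ independent of $t$ and of the subsequence. Hence

$$
\limsup_j|\mathbb Ef(\Sigma_{l_j})-\pi(f)|\le2C''b^p\|f\|_\infty+\sup_{\operatorname{rank}\Sigma=r,\ \lambda_r\ge b}|T_tf-\pi(f)|.
$$

Letting $t\to\infty$ and then $b\to0$ proves the theorem. ∎

### B.3 Proof of Theorem 3.3

In each layer, write $[W_i^Q,W_i^K]$ as the first columns of a Haar orthogonal matrix $O_i$, and let $O_0=U$. We condition throughout on the determinants of all these matrices.

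For $d\ge8$, this conditioning preserves the assumptions of Appendix A. Indeed, it does not affect the law of the $P_i$. Moments of $W_i$ of order at most three involve at most six rows of $O_i$, whose joint law does not depend on the determinant.

We use the following concentration inequality (Meckes, 2019, Section 5.3). If $F(O_0,\dots,O_h)$ is $K$-Lipschitz for the Frobenius metric, then, under this conditioning,

$$
\mathbb E\,e^{t(F-\mathbb EF)}\le e^{Ct^2K^2/d}\qquad\text{for all }t\in\mathbb R, \tag{9}
$$

with an absolute constant $C$. Below, $C_h$ denotes a constant that depends only on $h$.

We first limit the growth of the top eigenvalue. Let $\Phi(\Sigma)=\mathbb E_g(g^\top\Sigma g)^d$, with $g$ standard Gaussian. The moments of $\chi_1^2$ and $\chi_d^2$ give

$$
(d\lambda_1/e)^d\le\Phi(\Sigma)\le(3d\lambda_1)^d. \tag{10}
$$

**Lemma B.1.** *If $\lambda_1(\Sigma)\le\Lambda$ and $\varepsilon$ is small enough in terms of $h$ and $\Lambda$, then $\mathbb E\,\Phi(\Sigma')\le e^{20d\varepsilon^2m}\,\Phi(\Sigma)$.*

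*Proof.* Let $\bar W=h^{-1}\sum_iW_i$ and $\tilde M=e^{-\varepsilon\bar WG}M$. The matrix $X\tilde M$ is obtained from $XM$ by a rotation of the tokens, so $\Phi(\Sigma')=\mathbb E_g\|\tilde M^\top X^\top g\|^{2d}$. It therefore suffices to bound $\mathbb E\|\tilde M^\top y\|^{2d}$ for each unit vector $y$.

With $\tilde P_i=P_i-I/h$, we have $\tilde M=I+\varepsilon D_1+\varepsilon^2D_2+O(C_h\varepsilon^3\Lambda^3)$, where

$$
D_1=\sum_iW_iG\tilde P_i,\qquad D_2=\tfrac12\sum_i(W_iG)^2P_i-\bar WG\sum_iW_iGP_i+\tfrac12(\bar WG)^2 .
$$

Hence

$$
\log\|\tilde M^\top y\|^2\le2\varepsilon Z_1+\varepsilon^2Z_2+C_h\varepsilon^3\Lambda^3,
$$

where $Z_1=y^\top D_1y$ and $Z_2=2y^\top D_2y+\|D_1^\top y\|^2$.

By (2), $\mathbb ED_2=\frac s2(1-\frac1h)(G^2-dG)\preceq0$ and $\mathbb E\|D_1^\top y\|^2\le hs\operatorname{tr}G^2\le3m$. The variable $Z_2$ is $C_h\Lambda^2$-Lipschitz, so (9) gives

$$
\mathbb E\,e^{2d\varepsilon^2Z_2}\le\exp(6d\varepsilon^2m+C_hd\varepsilon^4\Lambda^4).
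$$

Next, $Z_1=\sum_i\langle W_i^\top y,G\tilde P_iy\rangle$. The vectors $W_i^\top y$ are independent, have norm at most one, and are spherically symmetric in $y^\perp$. A uniform unit vector $\theta\in\mathbb R^{d-1}$ satisfies $\mathbb Ee^{\langle\theta,x\rangle}\le e^{\|x\|^2/(2(d-1))}$. Therefore

$$
\mathbb E[e^{4d\varepsilon Z_1}\mid U]\le e^{16d\varepsilon^2Z_3},\qquad Z_3=\sum_i\|G\tilde P_iy\|^2 .
$$

By (2) and $hv\le1/d$,

$$
\mathbb EZ_3=hv\big(\operatorname{tr}G^2+(1-2/d)\|Gy\|^2\big)\le2m .
$$

Since $Z_3$ is also $C_h\Lambda^2$-Lipschitz, (9) gives

$$
\mathbb E\,e^{4d\varepsilon Z_1}\le\exp(32d\varepsilon^2m+C_hd\varepsilon^4\Lambda^4).
$$

The Cauchy–Schwarz inequality now yields $\mathbb E\|\tilde M^\top y\|^{2d}\le\exp(19d\varepsilon^2m+C_hd\varepsilon^3\Lambda^3)$. This suffices for small $\varepsilon$, because $m\ge1$. ∎

We can now prove the theorem. Set

$$
B=\log(2\kappa)+4,\qquad T\ge1+6B/\eta,\qquad\Lambda=23\kappa\,e^{20h(2B+8T)} .
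$$

Let $\tau$ be the first layer at which $\lambda_1>\Lambda$, and let $\Theta_l=\beta\varepsilon^2\sum_{j<l}m_j$. Choose $\varepsilon_0\le1$ so that, whenever $\lambda_1\le\Lambda$, Lemmas A.3 and B.1 apply and the error in (3) is at most $\beta\varepsilon^2/T$. Since $w\le\sqrt h\Lambda$ in that case, $\varepsilon_0$ does not depend on $d$ or $N$.

**Two likely events.** By Lemma B.1, the process $\Phi(\Sigma_l)e^{-20d\Theta_l/\beta}$, stopped at $\tau$, is a non-negative supermartingale. The maximal inequality and (10) show that, with probability at least $1-e^{-d}$,

$$
\lambda_1(\Sigma_l)\le3e^2\kappa\,e^{20h\Theta_l}\qquad\text{for all }l\le\tau. \tag{11}
$$

By Cauchy's estimates, the function $\varphi$ in Lemma A.3 is $16$-Lipschitz on $\|M-I\|_2\le1/16$. Before time $\tau$, the matrix $M$ lies in this ball and is a $C_h\varepsilon\Lambda$-Lipschitz function of $(O_0,\dots,O_h)$. By (9), the centred increments of $\psi_k$ are sub-Gaussian with variance parameter $C_h\varepsilon^2\Lambda^2/d$. Up to time $\min(L,\tau)$, their partial sums stay in $[-1,1]$ for every $k$, except with probability $2d\exp(-d/(C_hT\Lambda^2))$. On this event, for all $k\le d$ and $l\le\min(L,\tau)$,

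$$
\Big|\psi_k(\Sigma_l)-\psi_k(\Sigma_0)-\beta\varepsilon^2\sum_{j<l}\Big(\frac{d+1-2k}{d}m_j-\rho_k(\Sigma_j)\Big)\Big|\le2. \tag{12}
$$

For large $d$, both (11) and (12) hold with probability at least $1-e^{-cd}$. We assume them from now on.

**The top eigenvalue stays bounded.** For $k\le d/2$, we have $\mathcal E_{k-1}(\Sigma_0)\ge1/(2\kappa)$. Part 2 of Lemma A.2 and (12) then give

$$
\beta\varepsilon^2\sum_{j<l}\Big(\frac{d+1-2k}{d}m_j-\rho_k(\Sigma_j)\Big)\le B. \tag{13}
$$

Summing over $k\le d/2$ and using $\sum_k\rho_k\le2d$, we find $\Theta_l\le2B+8T$. By (11), $\lambda_1(\Sigma_l)<\Lambda$ for all $l\le\min(L,\tau)$. Hence $\tau>L$.

**Upper bound.** Take $k=\lfloor(1/2+\eta)d\rfloor+1$. For large $d$, we have $(2k-d-1)/d\ge\eta$. Since $m_j\ge1$, $\rho_k\ge0$ and $\psi_k(\Sigma_0)\le0$, (12) gives $\psi_k(\Sigma_l)\le2-\eta\beta\varepsilon^2l$. Part 2 of Lemma A.2 gives the first claim.

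**Lower bound.** Let $\nu=\lfloor\eta d/2\rfloor$ and $k_0=d/2-\nu$. Sum (13), with $l=L$, over $k_0<k\le d/2$. The coefficients $d+1-2k$ sum to $\nu^2$, and by (4) the $\rho_k$ sum to at most $2dq_{k_0}$. For large $d$, we have $\nu/d\ge\eta/3$, and so

$$
\frac1L\sum_{l<L}q_{k_0}(\Sigma_l)\ge\frac{\nu}{2d}\Big(\frac\nu d-\frac{B}{T-1}\Big)\ge\frac{\eta^2}{36}.
$$

With $j=\lfloor(1/2-\eta)d\rfloor$, we have $k_0-j-1\ge\eta d/3$ for large $d$. Part 4 of Lemma A.2 gives $q_{k_0}\le\frac{3}{2\eta}\mathcal E_j$, which proves the second claim. ∎

### B.4 Proof of Theorem 4.1

The network commutes with left multiplication by any orthogonal matrix. Differentiating this symmetry gives

$$
J_l(\Omega X_0)=\Omega X_l\qquad\text{for every skew-symmetric }\Omega\in\mathbb R^{N\times N}. \tag{14}
$$

Over an orthonormal basis of such matrices, $\sum_\Omega\|\Omega X\|_F^2=\frac{N-1}{2}\|X\|_F^2$. This sum is the same for $X_0$ and $X_l$, so $\|J_l\|_2\ge1$.

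Let $\Pi$ be the projection onto the column space of $X_0$, which contains that of $X_l$ by (1). Choose an ordered eigenbasis of $\Sigma_l$ whose first $n$ vectors span this space. In this basis, consider the skew-symmetric matrices whose non-zero entries $\Omega_{ab}$ satisfy $k\le\min(a,b)\le n$. They form a space of dimension $j(N-n)+\binom j2$, on which $\Omega\mapsto\Omega\Pi$ is injective. For each of them,

$$
\|\Omega X_0\|_F^2\ge\lambda_n(\Sigma_0)\|\Omega\Pi\|_F^2,\qquad\|\Omega X_l\|_F^2\le\lambda_k(\Sigma_l)\|\Omega\Pi\|_F^2 .
$$

The bound on the singular values follows from (14) and the min-max principle. For the last statement, take $k=d/2+1$ and apply Theorem 3.1. ∎

### B.5 Proof of Theorem 5.1

For small $\varepsilon$, the increment of $\log\det G$ over one layer is the bounded variable

$$
2\log\det M=2\varepsilon\operatorname{tr}C_1+\varepsilon^2\big(\operatorname{tr}C_2-\operatorname{tr}(C_1^2)\big)+O(\varepsilon^3),
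$$

where $C_1=\sum_iW_iGP_i$ and $C_2=\sum_i(W_iG)^2P_i$. The remainder is uniform over the state and the weights.

Consider any layer after the first. Condition on all earlier weights except the preceding $V$, which does not affect the spectrum of $G$. Then $G$ is a Haar conjugate of a fixed matrix, and it is independent of the current weights. Averaging over this conjugation gives $\mathbb EG=I$ and, for any fixed $B$,

$$
\mathbb E\,GBG=bB+a\big(B^\top+(\operatorname{tr}B)I\big),\qquad
b=\frac{(d+1)d^2-2\operatorname{tr}G^2}{d(d-1)(d+2)}\ge\frac12,
$$

for some scalar $a$. The value of $b$ follows by matching $(\operatorname{tr}G)^2$ and $\operatorname{tr}G^2$.

Let $K=\sum_iW_iP_i$. We have $\operatorname{tr}(W_jP_i)=0$, $P_iP_j=\delta_{ij}P_i$ and $\sum_i\operatorname{tr}(W_i^2P_i)=-\|K\|_F^2$. For fixed current weights, it follows that

$$
\mathbb E\operatorname{tr}C_1=0,\qquad
\mathbb E\operatorname{tr}C_2=-(b-a)\|K\|_F^2,\qquad
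\mathbb E\operatorname{tr}(C_1^2)=b\operatorname{tr}(K^2)+a\|K\|_F^2 .
$$

The second-order coefficient therefore has mean $-\frac b2\|K+K^\top\|_F^2$, and $K+K^\top=\sum_i(W_iP_i-P_iW_i)$.

After averaging over the current weights, the conditional drift of $\log\det G$ is at most $-\delta\varepsilon^2/4+O(\varepsilon^3)$. This is at most $-\delta\varepsilon^2/5$ for small $\varepsilon$. The martingale strong law and the inequality $d\log\lambda_d\le\log\det G$ complete the proof. ∎

### B.6 Proof of Theorem 5.2

We absorb the attention strengths into the $W_i$. The argument of Section 2.2 shows that $\operatorname{tr}G$ is conserved, and that a triangular layer maps $X$ to

$$
X\,e^{W_0G}\Big(I+\sum_{i=1}^h(e^{W_iG}-I)P_i\Big)UV .
$$

Since $W_0$ is skew-symmetric and $G$ is symmetric, $\det e^{W_0G}=e^{\operatorname{tr}(W_0G)}=1$. For $i\ge1$, the range of $e^{W_iG}-I$ lies in the range of $P_{<i}$. The sum is therefore strictly block triangular, and the bracket has determinant one. Thus $\det G$ is conserved.

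As $\operatorname{tr}G_l=d$, it follows that

$$
\sum_{k=1}^d\big(\lambda_k(G_l)-1-\log\lambda_k(G_l)\big)=\phi\qquad\text{for all }l.
$$

Every term is non-negative, which gives part 1. An eigenvalue below $t$ contributes at least $\log(1/t)-1$, which gives part 2.

For part 3, identity (14) still holds, and $X_l$ has the same column space as $X_0$. By part 1, both $\|\Omega X_0\|_F^2$ and $\|\Omega X_l\|_F^2$ lie between $t_-\|\Omega\Pi\|_F^2$ and $t_+\|\Omega\Pi\|_F^2$. The matrices $\Omega X_0$ form a subspace of dimension

$$
\binom N2-\binom{N-d}2=Nd-\frac{d(d+1)}2 .
$$

By the min-max principle, at most $d(d+1)/2$ singular values of $J_l$ lie above the stated interval, and at most $d(d+1)/2$ lie below it. ∎
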